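# A local–global principle for quasi equilibrium problems with pointwise constraints and compact coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study quasi equilibrium problems whose unknown is a function with values in a compact subset of $\mathbb R^m$, and whose data depend on this function both pointwise and through a compact nonlocal term. In general the bifunction is not Brezis pseudomonotone and the constraint map is not weakly lower semicontinuous. For Borel data, with an integrand continuous in the test variable, we prove that the problem is solvable for every compact coupling and almost every shift of the nonlocal term, in the sense of prevalence, if and only if a frozen finite dimensional problem is solvable for almost all its parameters. When the data do not depend on the space variable and the frozen solution sets are closed, we show that it is solvable for every coupling and every shift if and only if the frozen solution map has a lower semicontinuous submap with nonempty values. Applications to set-valued quasi variational inequalities and to generalized Nash games are given.

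**Key words**: quasi equilibrium problem; quasi variational inequality; Brezis pseudomonotonicity; pointwise constraints; prevalence.

**MSC**: Primary: 49J53 Secondary: 49J40; 47H30; 91A10

## 1 Introduction

Let $C$ be a nonempty set, $f : C\times C\to\mathbb R$ a bifunction and $\Phi : C\rightrightarrows C$ a set-valued map. The *quasi equilibrium problem* (QEP, for short) asks for a point $u\in\Phi(u)$ such that

$$f(u,v)\ge 0,\quad\forall v\in\Phi(u).$$

It goes back to Mosco [19], and it contains quasi variational inequalities and generalized Nash games.

In infinite dimensions, the general existence theory rests on two hypotheses that allow one to pass to weak limits: Brezis pseudomonotonicity of $f$ and weak lower semicontinuity of $\Phi$. With these hypotheses, penalization yields the theorems of Kanzow and Steck [15] for operators and of Bianchi, Kassay and Pini [2] for bifunctions (see also [3], [18]).

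Both hypotheses suit data that depend on the unknown through a compact operator. They are very restrictive when the dependence is pointwise, as in a dynamic game where the controls available to a player at time $s$ depend on the controls of the rivals at the same time. A continuous pointwise constraint is weakly lower semicontinuous only if it is constant, and a pointwise operator is Brezis pseudomonotone only if it is monotone (Proposition 1). The usual remedies need further structure, such as a shared convex constraint ([13], [21]), a contraction property [20], or an order [19]. The difficulty is real: a strongly monotone affine problem with a smooth pointwise constraint may have no solution (Example 1).

We determine what replaces the two hypotheses when $u$ takes values in a compact subset of $\mathbb R^m$ and the data at a point $s$ depend on $u(s)$ and on

$$z(s)=h(s)+(Ku)(s).$$

Here $K$ is a continuous compact map and $h$ is an exogenous shift, for instance a load or a price. Freezing $s$ and $z$ gives a finite dimensional (QEP), with solution set $S(s,z)$.

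Our main result, Theorem 3, holds under the measurability assumptions **(H)** below. It states that the problem is solvable for every $K$ and almost every $h$ exactly when $S(s,z)\neq\emptyset$ for almost every $(s,z)$. No monotonicity, convexity, or continuity in $u(s)$ or $z$ is assumed. The shift may be taken in a Lebesgue space, or in any Hölder space strictly rougher than the range of $K$. Theorem 4 concerns data independent of $s$, with $S(z)$ closed. It states that no shift is exceptional, for any $K$, exactly when $S$ has a lower semicontinuous submap with nonempty values.

The idea that a perturbation restores pure solutions goes back to Harsanyi [12]. The closest precedents of Theorem 3 concern ordinary differential equations. Davie [8] showed that the Lipschitz translates of a Brownian path spend uniformly little time in small open sets, and combined this with Lusin's theorem. Galeati and Gubinelli [11] expressed regularization by noise in terms of prevalence. We follow Davie's scheme, with a noise constructed for an arbitrary compact set of functions. In Theorem 4, sufficiency is a standard application of Fryszkowski's selection theorem [10], and the new part is necessity.

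Section 2 fixes the setting. Section 3 shows that measurable superposition operators are continuous on almost every translate of a compact set. Section 4 contains the existence results. Section 5 treats quasi variational inequalities and games, and shows by examples the limits of Theorem 3.

## 2 Preliminaries on pointwise problems and prevalence

A bifunction $f$ is *B-pseudomonotone* if $u_k\rightharpoonup u$ and $\liminf_k f(u_k,u)\ge0$ imply $f(u,v)\ge\limsup_k f(u_k,v)$ for all $v\in C$. The map $\Phi$ is *weakly lower semicontinuous* if $u_k\rightharpoonup u$ implies $\operatorname{dist}(v,\Phi(u_k))\to0$ for all $v\in\Phi(u)$. Penalization gives the following result.

**Theorem 1.** (see [2], Theorem 3) Let $C$ be a nonempty, convex and weakly compact subset of a Banach space, let $\Phi$ have nonempty, closed and convex values, and put $P(u,v)=\operatorname{dist}(v,\Phi(u))$. Suppose that

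i. $f$ is B-pseudomonotone, zero on the diagonal, upper semicontinuous in $u$ on finite dimensional sections of $C$, convex in $v$, and Lipschitz in $v$ uniformly in $u$;

ii. $\Phi$ is weakly lower semicontinuous, every $P(\cdot,v)$ is weakly sequentially upper semicontinuous, and $u\mapsto P(u,u)$ is weakly sequentially lower semicontinuous.

Then (QEP) is solvable.

From now on $\Omega\subset\mathbb R^n$ is a bounded open set, whose Lebesgue measure is normalized to $|\Omega|=1$. The set $D\subset\mathbb R^m$ is nonempty and compact, and

$$C=\{u\in L^2(\Omega;\mathbb R^m): u(s)\in D\ \text{a.e.}\}.$$

On $C$, convergence in $L^2$, in $L^1$ and in measure coincide. Unless otherwise indicated, $L^p$ stands for $L^p(\Omega;\mathbb R^d)$. A *coupling* is a norm continuous map $K:C\to L^1$ with relatively compact range.

The local data are $F:\Omega\times\mathbb R^d\times D\times D\to\mathbb R$ and $\phi:\Omega\times\mathbb R^d\times D\rightrightarrows D$. We always assume:

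**(H)** $\phi$ has nonempty compact values and is Borel for the Hausdorff distance. The function $F(s,z,x,y)$ is Borel, continuous in $y$, zero for $y=x$, and satisfies $|F|\le a(s)+c|z|$ with $a$ integrable.

Given $h\in L^1$ and a coupling $K$, set $z_u=h+Ku$. We denote by $\mathrm{QEP}(h,K)$ the problem with

$$f(u,v)=\int_\Omega F(s,z_u(s),u(s),v(s))\,ds,\qquad \Phi(u)=\{v\in C: v(s)\in\phi(s,z_u(s),u(s))\ \text{a.e.}\}.$$

These problems are usually out of the reach of Theorem 1.

**Proposition 1.** Let $D$ be convex, $\phi=\phi(x)$ continuous, and $F=\tau(x)\cdot(y-x)$. If $\Phi$ is weakly lower semicontinuous, then $\phi$ is constant. If $f$ is B-pseudomonotone, then $\tau$ is monotone.

*Proof.* Take $x_0,x_1\in D$, $0<t<1$ and $x_t=(1-t)x_0+tx_1$. Choose $u_k\rightharpoonup x_t$ equal to $x_1$ on a set of measure $t$ and to $x_0$ elsewhere. For $y\in\phi(x_t)$ we have $\operatorname{dist}(y,\Phi(u_k))^2\ge(1-t)\operatorname{dist}(y,\phi(x_0))^2$. Thus weak lower semicontinuity gives $\phi(x_t)\subset\phi(x_0)$, and letting $t\to1$ we get $\phi(x_1)\subset\phi(x_0)$.

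For $t=1/2$ we have $f(u_k,x_t)=\frac14(\tau(x_0)-\tau(x_1))\cdot(x_1-x_0)$. If this number were positive, B-pseudomonotonicity would give $f(x_t,x_t)>0$. □

The *frozen problem* has the solution set

$$S(s,z)=\{x\in D: x\in\phi(s,z,x),\ F(s,z,x,y)\ge0\ \ \forall y\in\phi(s,z,x)\}.$$

**Proposition 2.** The graph of $S$ is Borel, and $u\in C$ solves $\mathrm{QEP}(h,K)$ if and only if

$$u(s)\in S(s,h(s)+Ku(s))\quad\text{a.e.}\tag{1}$$

*Proof.* Let $y_j(s,z,x)$ be a sequence of Borel selections of $\phi$, dense in each value. The graph of $S$ is described by the Borel conditions $\inf_j|x-y_j|=0$ and $F(s,z,x,y_j)\ge0$ for all $j$.

Clearly (1) implies that $u$ is a solution. Conversely, let $u$ be a solution, put $v_j=y_j(\cdot,z_u,u)$, and let $B_j$ be the set where $F(\cdot,z_u,u,v_j)<0$. Testing with the function equal to $v_j$ on $B_j$ and to $u$ elsewhere gives $|B_j|=0$. This proves (1). □

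The frozen problem is solvable under familiar conditions (compare [6]). We recall the short argument.

**Proposition 3.** Let $D$ be convex. Suppose that $\phi(s,z,\cdot)$ is lower semicontinuous, with convex values and a closed set of fixed points. Suppose also that $F(s,z,\cdot,\cdot)$ is upper semicontinuous, and quasiconvex in $y$. Then $S(s,z)\ne\emptyset$.

*Proof.* Omit $(s,z)$ and assume $S=\emptyset$. By Michael's theorem, for each fixed point $x$ of $\phi$ there is a continuous selection $g_x$ of $\phi$ with $F(x',g_x(x'))<0$ for $x'$ near $x$. On the complement of the fixed point set take any continuous selection. A partition of unity gives a continuous selection $g$ with $F(x,g(x))<0$ at all fixed points of $\phi$. This fails at a Brouwer fixed point of $g$. □

**Definition 1.** (see [14]) A property holds for *almost every* $h$ in a Banach space $E$ if it holds on a Borel set $G$ for which there is a compactly supported Borel probability $\nu$ on $E$ with $\nu(G-h)=1$ for all $h\in E$.

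Such sets are called *prevalent*. They are dense and stable under countable intersections. In finite dimensions the notion reduces to full Lebesgue measure.

## 3 Superposition on translates of a compact set

Let $W\subset L^1$ be nonempty and compact. We say that $W$ has *order* $\beta>0$ if, for some $c$ and all $\delta\in(0,1)$, it is covered by at most $\exp(c\,\delta^{-n/\beta})$ balls of radius $\delta$. We write $C^\alpha$ for the space of restrictions to $\Omega$ of functions in $C^\alpha(\mathbb R^n;\mathbb R^d)$. Bounded subsets of $C^\beta$ have order $\beta$, and bounded sets of uniformly Lipschitz functions have order $1$ (see [16]).

**Definition 2.** The spaces *admissible* for $W$ are $L^p$ with $1\le p\le\infty$, the space $C(\overline\Omega;\mathbb R^d)$ and, if $W$ has order $\beta$, the spaces $C^\alpha$ with $0<\alpha<\beta$.

For an open set $O\subset\Omega\times\mathbb R^d$ and $h\in L^1$, put

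$$\Lambda_O(h)=\sup_{w\in W}\big|\{s:(s,h(s)+w(s))\in O\}\big|.$$

By Fatou's lemma, $\Lambda_O$ is lower semicontinuous on $L^1$.

**Proposition 4.** Let $E$ be admissible for $W$. There are a constant $c$ and a random element $\xi$ with values in a compact subset of $E$ such that

$$\mathbb E\,\Lambda_O(h+\xi)\le 2^{jd}|O|+\frac cj\tag{2}$$

for every $h\in L^1$, every open $O$ and every integer $j\ge1$.

*Proof.* The constants below do not depend on $k$, $h$ or $O$.

We construct $\xi$ one binary digit at a time. For $k\ge1$ put $\eta_k=k^{-2}$. Let $W_k$ be a $2^{-k}\eta_k$-net of $W$ in $L^1$, of minimal cardinality $N_k$, and define $\ell_k\in(0,1)$ by

$$\ell_k^n\log(3N_k)=\eta_k^2.\tag{3}$$

Consider the cubes $Q$ of a grid of side $\ell_k$ that meet $\Omega$. For each of them choose a smooth function $0\le\chi_Q\le1$, supported in the interior of $Q$ and equal to $1$ at the points of $Q$ at distance at least $\eta_k\ell_k$ from $\partial Q$. We may require $|\nabla^i\chi_Q|\le c_i(\eta_k\ell_k)^{-i}$ for all $i$. The set $\Omega_k=\Omega\cap\bigcup_Q\{\chi_Q=1\}$ satisfies $|\Omega\setminus\Omega_k|\le c\eta_k$.

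Let $\varepsilon_{k,Q}$ be independent and uniformly distributed on $\{0,1\}^d$, and set

$$\xi_k=2^{-k}\sum_Q\varepsilon_{k,Q}\chi_Q,\qquad \xi=\sum_{k\ge1}\xi_k.$$

We have $\|\xi_k\|_\infty\le\sqrt d\,2^{-k}$. If $W$ has order $\beta$, then (3) gives $\ell_k^{-1}\le c\,k^{4/n+2/\beta}2^{k/\beta}$. Hence

$$\|\xi_k\|_{C^\alpha}\le c\,2^{-k}(\eta_k\ell_k)^{-\alpha},$$

and the right-hand side is summable for $\alpha<\beta$. Since each $\xi_k$ takes finitely many values, $\xi$ ranges in a compact subset of $E$.

For $k\ge0$ define

$$\psi_k(s,z)=2^{kd}\big|\{\zeta\in[0,2^{-k}]^d:(s,z+\zeta)\in O\}\big|.$$

This function takes values in $[0,1]$ and is $d2^k$-Lipschitz in $z$. Splitting a cube into $2^d$ subcubes gives

$$\psi_{k-1}(s,z)=2^{-d}\sum_{\varepsilon\in\{0,1\}^d}\psi_k(s,z+2^{-k}\varepsilon).\tag{4}$$

Put $h_k=h+\xi_1+\dots+\xi_k$ and $I_k(w)=\int_\Omega\psi_k(s,h_k+w)\,ds$. Up to an error of at most $|\Omega\setminus\Omega_k|$, the difference $I_k(w)-I_{k-1}(w)$ equals $\sum_QY_Q(w)$, where

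$$Y_Q(w)=\int_{Q\cap\Omega_k}\Big[\psi_k(s,h_{k-1}+w+2^{-k}\varepsilon_{k,Q})-\psi_{k-1}(s,h_{k-1}+w)\Big]ds.$$

Conditionally on $\xi_1,\dots,\xi_{k-1}$, the variables $Y_Q(w)$ are independent, and they are centred by (4). Moreover $|Y_Q(w)|\le|Q\cap\Omega|$ and $\sum_Q|Q\cap\Omega|^2\le\ell_k^n$. Hoeffding's lemma therefore gives

$$\mathbb E\exp\Big(\lambda\sum_QY_Q(w)\Big)\le\exp(\lambda^2\ell_k^n/2),\quad\forall\lambda\in\mathbb R.$$

Summing over $w\in W_k$ and both signs of $\lambda$, applying Jensen's inequality and optimizing in $\lambda$, we obtain

$$\mathbb E\max_{w\in W_k}\Big|\sum_QY_Q(w)\Big|\le\sqrt{2\ell_k^n\log(2N_k)}\le\sqrt2\,\eta_k.$$

The functional $I_k-I_{k-1}$ is $d2^{k+1}$-Lipschitz on $L^1$, and $W_k$ is a $2^{-k}\eta_k$-net. Hence

$$\mathbb E\sup_{w\in W}|I_k(w)-I_{k-1}(w)|\le c\eta_k.\tag{5}$$

The cube $h_k(s)+w(s)+[0,2^{-k}]^d$ contains the point $h(s)+\xi(s)+w(s)$. Since $O$ is open, $(s,h(s)+\xi(s)+w(s))\in O$ implies $\psi_k(s,h_k(s)+w(s))=1$ for all large $k$. By Fatou's lemma,

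$$\Lambda_O(h+\xi)\le\sup_{w\in W}\liminf_kI_k(w)\le\sup_WI_j+\sum_{k>j}\sup_W|I_k-I_{k-1}|.$$

Finally $I_j\le2^{jd}|O|$ by Fubini's theorem, and (2) follows from (5). □

**Theorem 2.** Let $Y$ be a separable metric space, $\sigma:\Omega\times\mathbb R^d\to Y$ a Lebesgue measurable map, and $N\subset\Omega\times\mathbb R^d$ a null set. Let $E$ be admissible for $W$. Then, for almost every $h\in E$:

i. for every $w\in W$, one has $(s,h(s)+w(s))\notin N$ for a.e. $s$;

ii. the function $\sigma(\cdot,h+w)$ is measurable for every $w\in W$, and depends continuously on $w\in W$ for the convergence in measure.

*Proof.* By Lusin's theorem there are open sets $O_i\supset N$, with $|O_i|\to0$, such that the restriction of $\sigma$ to the complement of $O_i$ is continuous. The set

$$G=\{h\in E:\inf_i\Lambda_{O_i}(h)=0\}$$

is Borel. Letting $i\to\infty$ and then $j\to\infty$ in (2) gives $\mathbb E\inf_i\Lambda_{O_i}(h+\xi)=0$ for every $h\in E$. So $G$ is prevalent.

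Let $h\in G$ and $w\in W$. The sets $\{s:(s,h(s)+w(s))\notin O_i\}$ cover $\Omega$ up to a null set. This gives i. and the measurability in ii.

For continuity, it suffices to consider $w_k\in W$ with $w_k\to w$ almost everywhere. Fix $i$ and $\delta>0$, and put

$$B_k=\{s:d_Y(\sigma(s,h+w_k),\sigma(s,h+w))>\delta\}.$$

Let $B_k'$ be the part of $B_k$ where neither $(s,h+w_k)$ nor $(s,h+w)$ lies in $O_i$. By continuity of the restriction of $\sigma$, almost every $s$ belongs to finitely many $B'_k$, so $|B'_k|\to0$. Thus $\limsup_k|B_k|\le2\Lambda_{O_i}(h)$ for every $i$, and $|B_k|\to0$. □

## 4 Existence results for quasi equilibrium problems

We can now prove the local–global principle.

**Theorem 3.** Under **(H)**, the following are equivalent:

i. $S(s,z)\neq\emptyset$ for almost every $(s,z)\in\Omega\times\mathbb R^d$;

ii. for every nonempty compact convex $W\subset L^1$ and every space $E$ admissible for $W$, almost every $h\in E$ has the property that $\mathrm{QEP}(h,K)$ is solvable for all continuous $K:C\to W$;

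iii. for every coupling $K$, the problem $\mathrm{QEP}(h,K)$ is solvable for almost every $h\in L^1$.

*Proof.* i. ⇒ ii. Since the graph of $S$ is Borel, the Jankov–von Neumann theorem gives a Lebesgue measurable $\sigma:\Omega\times\mathbb R^d\to D$ with $\sigma(s,z)\in S(s,z)$ outside a null set $N$. Take $h$ as in Theorem 2. For any continuous $K:C\to W$, the map

$$w\mapsto K\big(\sigma(\cdot,h+w)\big)$$

is continuous from $W$ to $W$. By Schauder's theorem it has a fixed point $w$. The function $u=\sigma(\cdot,h+w)$ satisfies $Ku=w$, and it satisfies (1) by Theorem 2 i.

ii. ⇒ iii. Take for $W$ the closed convex hull of $K(C)$, which is compact.

iii. ⇒ i. The set $\{S=\emptyset\}$ is coanalytic, hence Lebesgue measurable. Let $B$ be a compact subset of it, and put $\theta(h)=|\{s:(s,h(s))\in B\}|$. This function is upper semicontinuous on $L^1$, and it vanishes whenever $\mathrm{QEP}(h,0)$ is solvable. By iii. there is a probability $\nu$ such that, for every constant $z$, we have $\theta(z+\xi)=0$ for $\nu$-a.e. $\xi$. By Fubini's theorem,

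$$0=\int\!\!\int_{\mathbb R^d}\theta(z+\xi)\,dz\,d\nu(\xi)=|B|.$$

Hence $\{S=\emptyset\}$ is null. □

**Remark 1.** Condition i. holds whenever the assumptions of Proposition 3 are satisfied for a.e. $(s,z)$. The proof also shows that the selection $\sigma$ can be prescribed. Any measurable rule for choosing among the frozen solutions is followed, for almost every $h$, by a solution of the full problem.

If the constraint depends on $u$ only through $K$, Theorem 2 shows that the continuity assumptions of the penalty method hold for almost every shift. In this case $f$ need not be an integral.

**Corollary 1.** Let $D$ be convex and let $\phi=\phi(s,z)$ be Borel with nonempty compact convex values. Let $K:C\to L^1$ be sequentially weak-to-norm continuous, and let $E$ be admissible for $K(C)$. Then, for almost every $h\in E$, the problem (QEP) with constraint map $\Phi$ is solvable for every $f$ satisfying Theorem 1 i.

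*Proof.* The set $C$ is weakly compact, so $K(C)$ is compact. Apply Theorem 2 to $\sigma=\phi$, with the Hausdorff distance $d_H$. Pointwise projection gives

$$d_H(\Phi(u),\Phi(u'))\le\big\|d_H(\phi(\cdot,z_u),\phi(\cdot,z_{u'}))\big\|_{L^2(\Omega)}.$$

Hence $u_k\rightharpoonup u$ implies $P(u_k,\cdot)\to P(u,\cdot)$ uniformly. Since $P(u,\cdot)$ is convex and continuous, Theorem 1 ii. follows. □

We now ask when there are no exceptional shifts. In the rest of this section $F$ and $\phi$ do not depend on $s$, and we write $S(z)$. By an isomorphism of measure spaces we may assume $\Omega=(0,1)$.

**Definition 3.** A point $z\in\mathbb R^d$ *evades* a Borel set $A\subset D$ if, for every $\varepsilon>0$, there is a coupling $K$ such that

$$\|Ku-z\|_\infty\le\varepsilon,\qquad\big|\{s:u(s)\in A\cap S(Ku(s))\}\big|\le\varepsilon,\qquad\forall u\in C.\tag{6}$$

A point $z$ evades $D\setminus S(z)$, as the choice $K\equiv z$ shows. Evasion passes to Borel subsets, and the points evading a given set form a closed set. The next result glues couplings by a variant of the cutting technique of Antosiewicz and Cellina [1]. The main point is to keep the range compact.

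**Proposition 5.** If $z$ evades the relatively open sets $A_1,\dots,A_r\subset D$, then it evades every compact set $A\subset A_1\cup\dots\cup A_r$.

*Proof.* Put $A_0=D\setminus A$. Since $A_0,\dots,A_r$ is an open cover of $D$, there are Lipschitz functions $a_i,b_i:D\to[0,1]$ with

$$\sum_{i=0}^ra_i=1,\qquad b_i=1\ \text{on }D\setminus A_i,\qquad a_ib_i=0.$$

Fix $\varepsilon>0$. For $1\le i\le r$ and $k\ge1$, let $K_{i,k}$ satisfy (6) for $A_i$ with $\varepsilon/k$ in place of $\varepsilon$. Set $K_{0,k}\equiv z$.

Given $u\in C$, cut each dyadic interval $I$ of length $2^{-k}$ into consecutive intervals of lengths $\int_Ia_i(u)$, $i=0,\dots,r$. Let $E_{i,k}(u)$ be the union of the $i$-th pieces. Its indicator function depends continuously on finitely many bounded parameters, which are continuous in $u$. Therefore

$$K_ku=\sum_{i=0}^r1_{E_{i,k}(u)}\,K_{i,k}u$$

defines a coupling, and $\|K_ku-z\|_\infty\le\varepsilon/k$.

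Suppose that $s\in E_{i,k}(u)$ and $u(s)\in A\cap S(K_ku(s))$. Then either $b_i(u(s))=1$, or $i\ge1$ and $u(s)\in A_i\cap S(K_{i,k}u(s))$. Consequently

$$\big|\{s:u(s)\in A\cap S(K_ku(s))\}\big|\le r\varepsilon+e_k(u),\tag{7}$$

where

$$e_k(u)=\sum_{i=0}^r\ \sum_{|I|=2^{-k}}\min\Big\{\int_Ia_i(u),\int_Ib_i(u)\Big\}.$$

Dyadic averages converge in $L^1(0,1)$ and $\min\{a_i,b_i\}=0$, so $e_k(u)\to0$ for every $u$. The functions $e_k$ are uniformly Lipschitz. Hence each $u$ has a neighbourhood on which $e_k<\varepsilon$ for all $k\ge k_u$, for some positive integer $k_u$. Averaging these integers with a partition of unity, we get a continuous $t:C\to[1,\infty)$ such that

$$e_k(u)<\varepsilon\quad\text{for all }k\ge\lfloor t(u)\rfloor.\tag{8}$$

When $k\le t(u)\le k+1$, define $Ku=K_{k+1}u$ on $(0,t(u)-k)$ and $Ku=K_ku$ elsewhere. The definitions agree at integer values of $t$, and $K$ is continuous.

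For each integer $k$, the set $K(\{t\le k\})$ is relatively compact, while $K(\{t\ge k\})$ lies within distance $\varepsilon/k$ of $z$. Thus $K(C)$ is totally bounded. By (7) and (8), $K$ satisfies (6) with $2(r+1)\varepsilon$ in place of $\varepsilon$. □

**Theorem 4.** Let $F$ and $\phi$ satisfy **(H)** and be independent of $s$, and let every $S(z)$ be closed. The following are equivalent:

i. there is a lower semicontinuous map $R:\mathbb R^d\rightrightarrows D$ with $\emptyset\ne R(z)\subset S(z)$ for all $z$;

ii. $\mathrm{QEP}(h,K)$ is solvable for every $h\in L^1$ and every coupling $K$.

If i. fails, there is a constant $h$ for which solvability fails with couplings of arbitrarily small uniform norm.

*Proof.* Assume i. Taking closures, we may suppose that $R$ has closed values. Let $W$ be the closed convex hull of $K(C)$, and put

$$\mathcal R(w)=\{u\in C:u(s)\in R(h(s)+w(s))\ \text{a.e.}\},\quad w\in W.$$

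These sets are nonempty, closed and decomposable, that is, stable under splicing along measurable sets. If $u\in\mathcal R(w)$ and $w_k\to w$, then

$$\operatorname{dist}_{L^1}(u,\mathcal R(w_k))=\int_\Omega\operatorname{dist}(u,R(h+w_k))\,ds\to0,$$

by dominated convergence along a.e. convergent subsequences. So $\mathcal R$ is lower semicontinuous.

Fryszkowski's theorem [10] states that a lower semicontinuous map on a compact metric space, with nonempty closed decomposable values in an $L^1$ space over a nonatomic measure, has a continuous selection. Let $\rho$ be such a selection of $\mathcal R$. If $w$ is a Schauder fixed point of $K\circ\rho$, then $u=\rho(w)$ satisfies (1).

For the converse, let $R(z)$ be the complement in $D$ of the union of all relatively open sets evaded by $z$. Since $S(z)$ is closed, $R(z)\subset S(z)$. By Proposition 5, $z$ evades every compact subset of $D$ disjoint from $R(z)$.

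We claim that $R$ is lower semicontinuous. Otherwise there are $x\in R(z)$, a sequence $z_k\to z$ and a closed ball $B$ centred at $x$ with $B\cap R(z_k)=\emptyset$. Each $z_k$ evades $B\cap D$, hence so does $z$. This contradicts $x\in R(z)$.

If i. fails, it follows that $R(z)=\emptyset$ for some $z$, and this point evades $D$. Take $K$ as in (6) with $A=D$ and any $\varepsilon<1$. Then no $u$ satisfies (1) for the shift $z$ and the coupling $K-z$. □

The criterion can be verified by means of essential fixed points [9], as Bielawski and Górniewicz [4] did for implicit differential equations.

**Theorem 5.** Let $D$ be convex, and let $F$ and $\phi$ satisfy **(H)** and be independent of $s$. Suppose that both are continuous, that $F$ is quasiconvex in $y$, and that $\phi$ has convex values. If every $S(z)$ is totally disconnected, for instance finite, then $\mathrm{QEP}(h,K)$ is solvable for every $h\in L^1$ and every coupling $K$.

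*Proof.* The map $B_z(x)=\operatorname{argmin}\{F(z,x,y):y\in\phi(z,x)\}$ is upper semicontinuous in $(z,x)$ and has nonempty compact convex values. If $\pi$ is the projection onto $D$, then $S(z)$ is the fixed point set of $B_z\circ\pi$. In particular, $S$ has a closed graph.

Call a bounded open set $O\subset\mathbb R^m$ *essential at* $z$ if $\partial O\cap S(z)=\emptyset$ and $\deg(I-B_z\circ\pi,O,0)\neq0$, where we use the degree of [7]. Such a set meets $S(z)$, and by homotopy invariance it is essential at all nearby $z'$. Large balls are essential.

Let $R(z)$ be the set of points all of whose neighbourhoods contain a set essential at $z$. Then $R(z)\subset S(z)$.

Every $O$ essential at $z$ meets $R(z)$. Indeed, $S(z)\cap O$ is compact and totally disconnected. So it is covered by finitely many open sets of diameter less than $1/k$, with disjoint closures contained in $O$. By additivity one of them is essential, and it contains some $x_k\in S(z)\cap O$. Any cluster point of $\{x_k\}$ lies in $R(z)\cap O$.

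Hence $R$ has nonempty values and is lower semicontinuous, and Theorem 4 applies. □

## 5 Set-valued quasi variational inequalities and games

In the next two results $d=m$, the set $D$ is convex, and $\phi$ does not depend on $z$. The shift is then an ordinary load, and the constraints are not perturbed.

Let $\tau:\Omega\times D\rightrightarrows\mathbb R^m$ be bounded and Borel, with nonempty compact values. Let $A:C\to L^2$ be continuous with relatively compact range, and put

$$T(u)=\{u^*\in L^2:u^*(s)\in\tau(s,u(s))\ \text{a.e.}\}+Au.$$

**Theorem 6.** Suppose that, for a.e. $s$, the map $\tau(s,\cdot)$ is upper semicontinuous and $\phi(s,\cdot)$ is lower semicontinuous, with convex values and a closed set of fixed points. Then, for almost every $h\in L^2$, there is $u\in\Phi(u)$ such that

$$\sup_{u^*\in T(u)}\langle u^*-h,v-u\rangle\ge0,\quad\forall v\in\Phi(u).\tag{9}$$

*Proof.* Take $F(s,z,x,y)=\max_{p\in\tau(s,x)}(p-z)\cdot(y-x)$ and $K=-A$. A measurable choice of maximizers shows that $f(u,v)$ is the left-hand side of (9). Apply Proposition 3 and Theorem 3. □

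**Remark 2.** i. Let $\phi\equiv D$ be a box and $\tau(x)=Mx$, where all principal minors of $M$ are nonzero. The relative interior of each face of $D$ contains at most one frozen solution. By Theorem 5, (9) is then solvable for every $A$ and every $h$, even if $M$ is indefinite.

ii. We have not used B-pseudomonotonicity of $G_T(u,v)=\sup_{u^*\in T(u)}\langle u^*,v-u\rangle$. It is asked in [2] whether this property follows from that of $T$. It does not. In $\ell^2$, the subdifferential $T$ of the distance to the unit ball is maximal monotone and everywhere defined, hence B-pseudomonotone [5]. Take $u_k=(e_1+e_k)/\sqrt2\rightharpoonup u=e_1/\sqrt2$, with $k\geq2$, and $v=4u$. Then $T(u_k)=[0,1]u_k$ and $T(u)=\{0\}$. So $G_T(u_k,u)=0$, while $G_T(u_k,v)=1>0=G_T(u,v)$.

Consider now a game with $N$ players and $D=D_1\times\dots\times D_N$. Player $i$ chooses $u_i$, subject to $u_i(s)\in\phi_i(s,u_{-i}(s))\subset D_i$, so as to minimize

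$$J_i(u)=\int_\Omega\big[\ell_i(s,u(s))-h_i(s)\cdot u_i(s)\big]ds+j_i(u).$$

The constraints need not be shared, and no monotonicity is imposed on the interaction.

**Theorem 7.** Suppose that, for every $i$:

i. $\ell_i$ is bounded and Borel, continuous in $x$ and convex in $x_i$;

ii. $\phi_i$ is Borel and continuous in $x_{-i}$, with nonempty compact convex values;

iii. $j_i:L^2\to\mathbb R$ is convex and Gâteaux differentiable in $u_i$, and the partial gradient $\nabla_ij_i$ is continuous on $C$ and maps $C$ into a compact set.

Then the game has an equilibrium in pure strategies for almost every $h\in L^2$, and for almost every $h\in C(\overline\Omega;\mathbb R^m)$.

Suppose in addition that $\ell_i$ and $\phi_i$ do not depend on $s$, and that for each $z$ the static game with costs $\ell_i(x)-z_i\cdot x_i$ and constraints $\phi_i$ has a totally disconnected set of equilibria. Then an equilibrium exists for every $h\in L^2$.

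*Proof.* Put $\phi=\prod_i\phi_i$, $K=-(\nabla_ij_i)_i$ and

$$F(s,z,x,y)=\sum_i\big[\ell_i(s,y_i,x_{-i})-\ell_i(s,x)\big]-z\cdot(y-x).$$

The set $S(s,z)$ consists of the equilibria of the static game, and it is nonempty by Proposition 3. Theorem 3 in the first case, and Theorem 5 in the second, give a solution $u$ of $\mathrm{QEP}(h,K)$. If $v_i$ is a feasible deviation, then $v=(v_i,u_{-i})\in\Phi(u)$. By convexity of $j_i$ in $u_i$, we get $J_i(v)-J_i(u)\ge f(u,v)\ge0$. □

Assumption iii. holds for the tracking costs $j_i(u)=\|Lu-y_i\|^2$, where $L$ is a compact linear control-to-state operator into a Hilbert space.

We end with three examples. They show that exceptional shifts do occur, that compactness of the coupling cannot be replaced by strong monotonicity of the operator, and that the restriction $\alpha<\beta$ cannot in general be relaxed to $\alpha=\beta$. In all of them $\Omega=(0,1)$.

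**Example 1.** Let $D=[-1,1]^3$, $\phi(x)=[-1,1]\times\{x_1\}\times\{x_1^2\}$ and

$$Tu=\Big(u_1-u_2+Vu_1+\int_0^1u_3\,dt-1,\ 2u_2,\ 2u_3\Big),\qquad Vw(s)=\int_0^1e^{st}w(t)\,dt.$$

Since $\langle Vw,w\rangle=\sum_{k\geq0}\frac1{k!}\big(\int_0^1t^kw\,dt\big)^2\ge0$, the affine operator $T$ is strongly monotone. It satisfies the assumptions of Theorem 6.

Suppose that $u$ solves (9) with $h=0$. Then $u_2=u_1$, $u_3=u_1^2$, and $u_1=-\operatorname{sgn}g$ wherever the analytic function $g=Vu_1+\|u_1\|^2-1$ is nonzero. If $g\not\equiv0$, then $|u_1|=1$ a.e. and $\langle Vu_1,u_1\rangle=-\int|g|<0$, which is impossible. If $g\equiv0$, then $\int t^ku_1\,dt=0$ for all $k\ge1$. So $u_1=0$ and $g\equiv-1$, again a contradiction.

**Example 2.** Let $D=[-1,1]^2$, $\phi(x)=[-1,1]\times\{x_1\}$ and $B=\{w\in L^2(0,1):|w|\le1\}$. By [17], every noncompact closed convex subset of a Banach space has a Lipschitz self-map with positive minimal displacement. Let $\Gamma:B\to B$ be $\lambda$-Lipschitz with $\|w-\Gamma w\|\ge\delta>0$ for all $w\in B$. The operator

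$$Tu=\big(u_1-\Gamma u_2,\ (1+\lambda^2)u_2\big)$$

is Lipschitz and strongly monotone on $C$. If $u$ solves (9), then $u_1$ is the projection of $\Gamma u_1+h_1$ onto $B$, so $\|u_1-\Gamma u_1\|\le\|h_1\|$. Hence there is no solution for $\|h\|<\delta$.

**Example 3.** Let $\phi\equiv D=\{-1,1\}$, $F=-z(y-x)$ and $Ku(s)=-\int_0^su\,dt$. The range of $K$ lies in a compact convex set of order $1$. By Theorem 3, a solution exists for almost every $h\in C^\alpha$, for each $\alpha\in(0,1)$.

Now let $h\in C^1$ satisfy $|h(0)|<1/2$ and $|h'|<1/2$. Suppose that $u$ is a solution, and put $z=h+Ku$. Since $z'=h'-u\ne0$ a.e., the set $\{z=0\}$ is null. Thus $u=\operatorname{sgn}z$ and $|z|'\le-1/2$ a.e. This gives $|z(1)|<0$. So the problem has no solution for $h$ in a neighbourhood of $0$ in $C^1$.

### Data Availability Statement

No data were used in this work.
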